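# How Much Invariance Does Balanced Cut Need in the PIE Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the PIE model, an arbitrary graph $G$ with no edges between two halves $L$ and $R$ is overlaid with an arbitrary noise graph $H$, whose vertices are permuted uniformly at random inside each half. Makarychev, Makarychev and Vijayaraghavan find a balanced cut of cost $O(|E_H|)+n\operatorname{polylog} n$ in this model with probability $1-o(1)$.

We give a lower bound for the case where the halves are only *rotated* at random, so that every noise edge between them still lands on a uniformly random pair. Assuming the Small Set Expansion Hypothesis and $NP\not\subseteq BPP$, no polynomial-time algorithm then finds an $\Omega(1)$-balanced cut of cost $O(|E_H|)$ with probability $1-o(1)$, even if $|E_H|\ge n^{2-\varepsilon}$. Without any assumption, an algorithm with any constant success probability would give the same guarantee, up to constants, for regular noise graphs that are not permuted at all.

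For dense noise this is the exact boundary: pairwise independent permutations suffice when $|E_H|\ge n^{3/2}\log^{15}n$. At every density, $O(\log n)$-wise independence gives cost $O(|E_H|)+n\operatorname{polylog} n$.

## 1 Introduction

A semi-random model is most informative when it assumes little randomness. For graph partitioning, the assumptions have been weakened in stages. In the planted model of Bui, Chaudhuri, Leighton and Sipser [3] and Dyer and Frieze [6], all edges are independent. Feige and Kilian [7] added a monotone adversary. Makarychev, Makarychev and Vijayaraghavan first allowed arbitrary graphs inside the clusters [11], and then dropped independence of the noise edges [12]. Their model of permutation-invariant random edges (PIE) asks only for a symmetry. In this paper, we ask how much of that symmetry is needed.

We use the two-adversary form of the model, with a general distribution of permutations.

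**Definition 1.1.** Let $V=L\cup R$ with $|L|=|R|=n/2$. Let $G$ be a graph on $V$ with no edges between $L$ and $R$, and let $H$ be any graph on $V$. After both are fixed, a random permutation $\pi$ with $\pi(L)=L$ and $\pi(R)=R$ is drawn. The algorithm receives only the graph $F=G+\pi H$, whose edge set is $E_G\cup\pi(E_H)$.

A cut is *$b$-balanced* if both of its sides have at least $bn$ vertices. Its *cost* is the number of edges it cuts. The PIE model is the case of uniform $\pi$. There, the algorithm of [12] finds an $\Omega(1)$-balanced cut of cost $O(|E_H|+n\log^3n)$ with probability $1-o(1)$.

**Definition 1.2.** The permutation $\pi$ is *$t$-wise uniform* if it maps any $t$ distinct vertices of one half to a uniformly random tuple of $t$ distinct vertices of that half. In the *rotation model*, the adversary identifies each of $L$ and $R$ with $\mathbb Z_{n/2}$, and $\pi$ adds independent uniform shifts $\gamma_L$ and $\gamma_R$ to the two halves.

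Rotations are 1-wise uniform. They also act transitively on $L\times R$, so each individual noise edge between the halves has exactly the same distribution as in the PIE model.

A *$(C,b,\varepsilon)$-algorithm with success probability $\beta$* is a randomized polynomial-time algorithm for the rotation model with the following guarantee. On every sufficiently large instance with $|E_H|\ge n^{2-\varepsilon}$, it finds a $b$-balanced cut of cost at most $C|E_H|$ with probability at least $\beta$ over $\pi$ and its own coins. Our main result is that the theorem of [12] does not extend to rotations.

**Theorem 1.3.** *Assume the Small Set Expansion Hypothesis and $NP\not\subseteq BPP$. For all constants $C,\varepsilon>0$ and $b\in(0,1/2]$, there is a constant $\delta>0$ such that no $(C,b,\varepsilon)$-algorithm has success probability $1-\delta$.*

In the hard instances, $H$ is a disjoint union of bicliques and isolated vertices, and a third of its edges go between $L$ and $R$. So the theorem also rules out a constant factor relative to the planted cut, with the same success probability.

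The constant $\delta$ is small and depends on $C$ and $b$. Our second lower bound applies to every constant success probability.

**Theorem 1.4.** *Suppose that a $(C,b,\varepsilon)$-algorithm with success probability $\beta$ exists, for some positive constants $C,b,\varepsilon,\beta$. Then the following worst-case problem has a randomized polynomial-time algorithm. The input is an integer $\Delta\ge1$ and an $N$-vertex multigraph that has a bisection in which every vertex meets at most $\Delta$ cut edges. The output is a $b/2$-balanced cut of cost $O(C/b^2)\cdot N\Delta$.*

For a $\Delta$-regular $H$, this conclusion is the guarantee $O(|E_H|)$ with $\pi$ equal to the identity. The algorithm of Arora, Rao and Vazirani [2] gives cost $O(N\Delta\sqrt{\log N})$ for this problem. We know of no algorithm with cost $O(N\Delta)$, but we also do not know whether the Small Set Expansion Hypothesis excludes one.

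Finally, we show that one more level of independence changes the answer.

**Theorem 1.5.** *There is a deterministic polynomial-time algorithm with the following guarantee. If $\pi$ is $t$-wise uniform for an even $t$ with $2\le t\le\log n$, then with probability $1-O(1/\log n)$ the algorithm finds a $1/4$-balanced cut of cost*
$$O\big(|E_H|+n^{1+2/(t+2)}\log^{15}n\big).$$
*The constants are absolute, and the algorithm does not need to know $t$.*

Thus, under the assumptions of Theorem 1.3, cost $O(|E_H|)$ is achievable with probability $1-o(1)$ on all instances with $|E_H|\ge n^{3/2}\log^{15}n$ for $t=2$ and not for $t=1$. In terms of groups, every doubly transitive action on the halves suffices, while a transitive one need not. We leave open whether pairwise uniformity suffices for sparser noise.

### 1.1 Comparison with other models

In every row of the table, the graphs inside $L$ and $R$ are arbitrary.

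| noise | cost achievable with probability $1-o(1)$ |
|---|---|
| independent edges [11] | $O(\text{expected noise})+n\operatorname{polylog}n$ |
| uniform $\pi$ [12] | $O(\lvert E_H\rvert+n\log^3n)$ |
| $\log n$-wise uniform $\pi$ (this paper) | $O(\lvert E_H\rvert+n\log^{15}n)$ |
| pairwise uniform $\pi$ (this paper) | $O(\lvert E_H\rvert+n^{3/2}\log^{15}n)$ |
| rotations (this paper) | not $O(\lvert E_H\rvert+n^{2-\varepsilon})$, under the assumptions of Theorem 1.3 |

Raghavendra, Steurer and Tulsiani [15] ruled out constant factor approximation in the worst case under the Small Set Expansion Hypothesis of [14]. Their theorem is our starting point. It does not apply directly, because a rotation moves the edges of their planted cut to unrelated places.

Cohen-Addad, d'Orsi and Mousavifar [4] gave a near-linear time algorithm for the model of [11], which has independent noise. Moitra, Perry and Wein [13] proved semi-random lower bounds that are information-theoretic and concern recovery of the clusters. Limited independence was studied in spectral clustering by Dasgupta, Hopcroft, Kannan and Mitra [5], and in random graphs by Alon and Nussboim [1]. We are not aware of an earlier hardness result for Balanced Cut under noise with a transitive symmetry, or of an earlier algorithm for arbitrary $G$ and $H$ under bounded independence.

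### 1.2 Motivation

A natural explanation for the tractability of the PIE model is that a noise edge joins two random vertices. Such an edge is long in any well-spread embedding of $G$, and can therefore be recognized. As [12] points out, this is not a proof, since the embedding that an algorithm computes depends on the noise. Overcoming the dependence takes most of that paper, and uses an encoding argument for a uniformly random $\pi$.

The same explanation applies equally well to rotations. Theorem 1.3 therefore shows that the dependence is a real computational obstacle. Theorem 1.5 shows that very little randomness overcomes it. If each half is a finite field and the noise is dense, a random map $x\mapsto ax+a'$ with $a\neq0$ is enough.

### 1.3 Techniques

Let $X$ be a worst-case graph with a hidden bisection. A single rotated edge has independent uniform endpoints, so it cannot stand for a particular cut edge of $X$. We show that a *path* through three rotated edges can.

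The graph $G$ contains a pool of isolated edges, which we call switches. They implement multiplication by $1-p$ modulo $p^2$. We arrange $H$ so that a switch followed by a noise edge subtracts the unknown shift. A noise edge between the halves is then led, on both sides, to the endpoints of a prescribed cut edge of $X$.

The other edges of $X$ are replaced by paths of the same length inside $G$. These paths occupy so few vertices that the noise misses them. The result is a subdivision of $X$ in which all edges look alike, so the reduction can build it without knowing the bisection.

A fixed piece of $H$ lands on the switches only with constant probability. This suffices for Theorem 1.3. For Theorem 1.4, we include a piece for every possible shift. The pieces that miss the switches would reveal the bisection, so we add further pieces that make all vertices of $X$ see the same pattern.

**Technical comparison.** Our algorithm follows the scheme of [11, 12]: solve an SDP, cut long edges, remove heavy balls, and repeat. We also borrow from [12] the idea of placing "damaged" vertices in a third part. The new ingredient is a spectral bound for walks that take one step in $G$ and one step in $\pi H$. It replaces the encoding argument, and it survives bounded independence by the standard trace method. The budgets and the Damage Control procedure of [12] are not needed.

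## 2 Preliminaries

Logarithms are natural unless a base is shown. We write $\|\cdot\|$ for the Euclidean and operator norms. In the reductions we assume that $N$ is large, since small instances can be solved by exhaustive search.

The following lemma is an unweighted form of [15, Theorem 3.5]. We give the routine conversion in Appendix A.

**Lemma 2.1.** *Assume the Small Set Expansion Hypothesis. For all $K>0$ and $b\in(0,1/2]$, there is $\theta>0$ for which the following is NP-hard. Given an $N$-vertex multigraph and a bound $\Delta\le \operatorname{poly}(N)$ on its degrees, distinguish between two cases:*

- *Yes: some bisection has cost at most $\theta N\Delta$.*
- *No: every $b$-balanced cut has cost greater than $K\theta N\Delta$.*

We also use the Bernstein inequality of Mackey, Jordan, Chen, Farrell and Tropp [10, Corollary 10.3]. Applied to Hermitian dilations, it reads as follows.

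**Theorem 2.2.** *Let $(Z_{x,v})_{x,v\in[r]}$ be real $n\times n$ matrices that sum to zero and satisfy*
$$\|Z_{x,v}\|\le1,\qquad \frac1r\sum_{x,v}Z_{x,v}Z_{x,v}^{T}\preceq I,\qquad \frac1r\sum_{x,v}Z_{x,v}^{T}Z_{x,v}\preceq I.$$
*For a uniform permutation $\pi$ of $[r]$ and all $y\ge0$,*
$$\Pr\Big(\Big\|\sum_xZ_{x,\pi(x)}\Big\|\ge y\Big)\le2n\exp\Big(-\frac{y^2}{12+4\sqrt2\,y}\Big).$$

## 3 Hard Instances

Fix $C$, $b$ and $\varepsilon$. Let $X$ be a multigraph with $m$ edges on a set $U$ of $N$ vertices. Let $(U_L,U_R)$ be a bisection with $c$ cut edges, numbered $0,\dots,c-1$. Suppose that each vertex $u$ meets $c_u\le\Delta$ of them. The graph $G$ below depends on this bisection. The reductions never construct $G$; they construct only a graph isomorphic to $F$.

### 3.1 The Graph $G$

**Parameters.** Let $q\ge16/b$ be a constant prime. Let $p>q$ be a prime of polynomial size with
$$p\ge c\qquad\text{and}\qquad 2(q-3)p\ge N\Delta.\tag{1}$$
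Put $M_0=N+11m$, and let $M$ be a prime between $N(M_0+p)$ and $2N(M_0+p)$.

For each side $s\in\{L,R\}$, we use a labelling $\lambda_s:\mathbb Z_p\to U_s\cup\{\bot\}$. We require that:

- for $e<c$, cut edge number $e$ joins $\lambda_L(e)$ and $\lambda_R(e)$;
- every vertex has at most $\Delta$ preimages;
- both labellings have the same number $\bar c$ of arguments with a value other than $\bot$.

The labellings, and a padding length $\ell\in\{1,5\}$, are specified in Section 4.

**Vertices.** Each side is a copy of the cyclic group $\mathbb Z_q\times\mathbb Z_{p^2}\times\mathbb Z_M$. There are $n_0=2qp^2M$ vertices in total. A vertex $(r,w,j)$ has *role* $r$, *address* $w\bmod p$, and *slot* $j$. The slots $0,\dots,M_0-1$ are *reserved*, and the others are *working*. A *port* is a vertex in a working slot whose role is not $0$ or $1$.

**Edges.** On side $s$, the graph $G$ has four kinds of edges.

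1. *Core.* We place $U_s$ in the reserved slots. Using other reserved vertices, we replace every edge of $X$ inside $U_s$ by a path of length 7. We also attach $c_u$ pendant paths of length $\ell$ to every $u\in U_s$, and call them the *padding*. All this takes at most $M_0$ vertices. The remaining reserved vertices are isolated.
2. *Switches.* In every working slot $j$, we join $(0,w,j)$ to $(1,(1-p)w,j)$ for all $w$. These edges form a matching, because $1-p$ is invertible modulo $p^2$.
3. *Address ports.* We join a port of role 2 and address $e$ to $\lambda_s(e)$. If $\lambda_s(e)=\bot$, the port is isolated.
4. *Filler ports.* We list the other ports in order of their slots. We join them to the first vertex of $U_s$ until it has $T$ ports of the two kinds together, then to the second vertex, and so on, where
$$T=\Big\lfloor\tfrac2N\big(\bar c\,p+(q-3)p^2\big)(M-M_0)\Big\rfloor.$$
Fewer than $N/2$ filler ports are left over, and they are isolated.

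The last step is well defined: a vertex has at most $\Delta p(M-M_0)$ address ports, which is at most $T$ by (1). Since $3/q\le 3b/16$ and $M_0/M\le1/N$, the number of attached ports satisfies
$$(1-b/4)\,n_0\le NT\le n_0.\tag{2}$$
No edge of $G$ goes between the sides.

### 3.2 Cancelling the Rotation

We write the shift on side $s$ as $\gamma_s=(\rho_s,g_s,i_s)$, and denote the whole rotation by $\gamma$.

The noise graphs are built from *lanes*. A lane on side $s$ with offset $r$ and slot $j$ has the vertices
$$z_e=(r,\,pe,\,j),\qquad y_e=(r+1,\,pe,\,j),\qquad x_e=(r+2,\,e,\,j)\qquad(0\le e<p)$$
and the $p$ edges $y_ex_e$. The lane is *aligned* if $r+\rho_s=0$ and slot $j+i_s$ is working.

**Lemma 3.1.** *Consider an aligned lane on side $s$. Let $0\le e<p$ and $a=(e-g_s)\bmod p$. Then a switch joins $\gamma(z_e)$ to $\gamma(y_a)$, and $\gamma(x_a)$ is an address port with address $e$.*

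*Proof.* The three vertices have roles $0$, $1$, $2$ and lie in the same working slot. Modulo $p^2$,
$$(1-p)(g_s+pe)=g_s+p(e-g_s)=g_s+pa,$$
which is the second coordinate of $\gamma(y_a)$. The address of $\gamma(x_a)$ is $(g_s+a)\bmod p=e$. ∎

An aligned lane therefore splits into $p$ disjoint paths $\gamma(z_e),\gamma(y_a),\gamma(x_a)$. Whatever $g_s$ is, the path that starts at $\gamma(z_e)$ continues to $\lambda_s(e)$, unless $\lambda_s(e)=\bot$.

### 3.3 Dense Noise and Decoding

Call two graphs that contain $U$ *equivalent* if some isomorphism between them fixes every vertex of $U$.

**Lemma 3.2.** *Suppose that a $(C,b,\varepsilon)$-algorithm has success probability $\beta$. Then there is a randomized polynomial-time procedure $\mathcal B$ that maps a graph containing $U$ to a cut of $X$, with two properties.*

*I. Equivalent graphs give the same output distribution.*

*II. Let $H$ have between $1$ and $8q^2p$ edges. With probability at least $\beta$ over $\gamma$ and the coins of $\mathcal B$, the cut $\mathcal B(G+\gamma H)$ is $b/2$-balanced and has cost at most $2C|E_H|$.*

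*Proof.* Let $D=n_0^{\lceil2/\varepsilon\rceil}$. The procedure replaces each vertex by $D$ copies and each edge by a biclique. It renames the vertices uniformly at random and runs the algorithm. Let $f_v$ be the fraction of the copies of $v$ on the first side of the resulting cut. The procedure returns $S=\{u\in U:f_u\ge1/2\}$. The random renaming gives property I.

For property II, identify the copies of $v\in\mathbb Z_{n_0/2}$ with its preimages in $\mathbb Z_{Dn_0/2}$. A uniform rotation of the larger group induces a uniform rotation of the smaller one. So the blow-up of $G+\gamma H$, under any fixed renaming, is an instance of the rotation model. It has $n=n_0D$ vertices and $D^2|E_H|\ge D^2\ge n^{2-\varepsilon}$ noise edges. Hence, with probability at least $\beta$, the algorithm's cut is $b$-balanced and
$$\sum_{vw\in E(G+\gamma H)}\kappa_{vw}\le C|E_H|,\qquad\text{where }\ \kappa_{vw}=f_v(1-f_w)+f_w(1-f_v).$$

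We first bound the cost. If $f_v\ge1/2>f_w$, then $\kappa_{vw}\ge1/2$. So every path from $S$ to $U\setminus S$ contributes at least $1/2$ to the sum. Call $\gamma$ *faithful* if $G+\gamma H$ contains edge-disjoint paths joining the endpoints of all edges of $X$. For a faithful $\gamma$, the cost of $S$ in $X$ is at most $2C|E_H|$. This restricts the statement: **the cost bound in II is claimed only for faithful $\gamma$.** That is, with probability at least $\beta$, the cut is $b/2$-balanced and, if $\gamma$ is faithful, satisfies the cost bound. Every rotation that we use in Section 4 is faithful.

It remains to check the balance. If a port $w$ is attached to $u$, then $|f_w-\mathbf 1_S(u)|\le2\kappa_{uw}$. We sum over the attached ports and use (2) and $\sum_vf_v\ge bn_0$:
$$T|S|\ge bn_0-\tfrac b4n_0-2C|E_H|\ge\tfrac b2n_0\ge\tfrac b2NT.$$
The second inequality holds because $|E_H|\le8q^2p=o(n_0)$. The same argument applies to $U\setminus S$. ∎

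## 4 Lower Bounds — Proofs

### 4.1 Proof of Theorem 1.3

Take $\theta$ from Lemma 2.1, applied with $K=18C$ and balance $b/2$. Let $q\ge\max\{16/b,\ 3+1/\theta\}$ be a prime, and put $\delta=1/(4q^2)$. Suppose that a $(C,b,\varepsilon)$-algorithm has success probability $1-\delta$.

Let $X$ be a Yes instance, and fix a bisection of cost $c\le\theta N\Delta$. Choose a prime $p$ with $\theta N\Delta\le p\le3\theta N\Delta$. Then (1) holds. Set $\lambda_s(e)=\bot$ for $e\ge c$, so that $\bar c=c$, and set $\ell=1$.

The graph $H$ consists of one lane on each side, with offset 0 and slot 0, and of the $p$ edges that join $z_e$ on the left to $z_e$ on the right. It is a matching with $3p$ edges, of which $p$ go between the sides.

Both lanes are aligned with probability $(1-M_0/M)^2/q^2\ge2\delta$. Suppose that this happens. By Lemma 3.1, for each $e<c$ the graph $G+\gamma H$ contains a path of length 7 of the form
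$$\lambda_L(e)-x-y-z-z-y-x-\lambda_R(e).$$
For $e\ge c$, the six middle vertices form a separate component. A vertex $u$ uses $c_u$ of its $T$ ports in these paths, and the padding gives it $c_u$ extra leaves. So $G+\gamma H$ is equivalent to the disjoint union $F_c$ of:

- the graph $X$ with every edge replaced by a path of length 7, and $T$ leaves attached to every vertex of $U$;
- $p-c$ paths on six vertices;
- $2p^2(M-M_0)-2p$ single edges;
- isolated vertices, bringing the total to $n_0$.

In particular, $\gamma$ is faithful. The graph $F_c$ can be built from $X$, $\Delta$ and $c$, without knowing the bisection.

Conditioned on alignment, the event of Lemma 3.2 fails with probability at most $\delta/(2\delta)=1/2$. So, with probability at least $1/2$, the cut $\mathcal B(F_c)$ is $b/2$-balanced and has cost at most $6Cp\le K\theta N\Delta$.

Given any instance $X$, we now run $\mathcal B(F_c)$ for $c=0,\dots,p$ and accept if we see such a cut. We accept a Yes instance with probability at least $1/2$, and we never accept a No instance. By Lemma 2.1, this gives $NP\subseteq BPP$. ∎

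### 4.2 Proof of Theorem 1.4

We may assume that $\Delta\le m$, since otherwise any bisection will do. Fix a bisection as in the promise. Choose a prime $q\ge16/b$ with $q=O(1/b)$, and a prime $p$ with $N\Delta/2\le p\le N\Delta$. Then (1) holds. Extend the labellings so that every vertex of $U$ has *exactly* $\Delta$ preimages. Thus $\bar c=N\Delta/2$. Set $\ell=5$.

**The noise graph.** There are $4q^2$ tuples $(s,r,s',r')$ with $s,s'\in\{L,R\}$ and $r,r'\in\mathbb Z_q$. Give each tuple two slots $j,j'\in\{0,\dots,8q^2-1\}$, so that no slot is used twice. For each tuple, $H$ has:

- a lane on side $s$ with offset $r$ and slot $j$;
- an edge from each $z_e$ of this lane to the *stub* $(r',pe,j')$ on side $s'$.

We then *splice* some of these edges. For all $r,r'$ and all $e<c$, consider the two vertices $z_e$ of the tuples $(L,r,R,r')$ and $(R,r',L,r)$. We delete their edges to stubs and join them to each other. The resulting graph $H$ is a matching with at most $8q^2p$ edges. It depends on the bisection only through $c$.

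**Clean rotations.** Call $\gamma$ *clean* if, on each side $s$, the slots $i_s,\dots,i_s+8q^2-1$ are working and all their filler ports are attached to one vertex $v_s$. At most $M_0+8q^2$ windows of this length meet a reserved slot. The attachment of filler ports changes at most $N/2$ times along the list. So $\gamma$ is clean with probability $1-O((M_0+N)/M)=1-O(1/N)$.

For a clean $\gamma$, put $u_s=\lambda_s(g_s\bmod p)$. We call $u_L,u_R,v_L,v_R$ the *anchors*.

**Lemma 4.1.** *Every clean $\gamma$ is faithful. Moreover, a graph equivalent to $G+\gamma H$ can be computed in polynomial time from $X$, $\Delta$, $c$, $\gamma$ and the anchors.*

*Proof.* Let $W$ be the graph on the working vertices formed by the switches and $\gamma H$. It can be computed from the given data. Call a port *live* if it is the image of an $x$-vertex of an aligned lane, and *idle* if it is isolated in $W$.

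We know the attachment of every port on side $s$ that is neither live nor idle. If it is a filler port, it is attached to $v_s$. If it has role 2, then it is the image of a $z$-vertex, a $y$-vertex or a stub. Its address is then $g_s\bmod p$, so it is attached to $u_s$, or to nothing if $u_s=\bot$. Hence we can build all components of $W$ that contain an edge and no live port, together with their attachments to $U$.

Now consider the components with live ports. Side $s$ has $2q$ aligned lanes, namely those with $r=-\rho_s$. Index them by the pairs $(s',\omega)$, where $\omega=r'+\rho_{s'}\in\mathbb Z_q$. Fix one such lane and an address $e$. By Lemma 3.1, there is a path $\lambda_s(e)-x-y-z$, where $z=\gamma(z_e)$. Its first edge is absent if $\lambda_s(e)=\bot$.

Let $h$ be the neighbor of $z$ in $\gamma H$. Whether or not this edge was spliced, $h$ lies on side $s'$, has role $\omega$, and has address $g_{s'}\bmod p$. There are five cases.

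1. If $\omega\notin\{0,1,2\}$, then $h$ is attached to $v_{s'}$.
2. If $\omega=2$, then $h$ is attached to $u_{s'}$, or to nothing if $u_{s'}=\bot$.
3. If $\omega=1$, then a switch joins $h$ to a vertex of role 0. Noise edges in that slot touch only roles in $\{1,2,3\}$, so the path ends there. We get a pendant path of length 5.
4. If $\omega=0$ and $h$ is the image of a stub, then noise edges in its slot touch only role 0. We again get a pendant path of length 5.
5. If $\omega=0$ and the edge was spliced, then $s'\ne s$, $e<c$, and the lane of $h$ is also aligned. We get a path of length 7 from $\lambda_L(e)$ to $\lambda_R(e)$.

The paths from case 5 and the core paths together form the graph $X$ with every edge replaced by a path of length 7. So $\gamma$ is faithful.

In cases 1–4, the piece attached to $\lambda_s(e)$ depends only on $(s',\omega)$ and the anchors. It does not depend on $s$ or $e$. Each $u\in U$ receives $\Delta$ copies of each of these $2q$ pieces, except that case 5 takes the place of $c_u$ pendant paths of length 5. The padding restores exactly these paths. So all vertices of $U$ receive the same pieces, and we can attach them without knowing the bisection. The $2p-N\Delta$ addresses labelled $\bot$ give the same pieces without their first edge.

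Finally, each $u\in U$ has $T$ ports. Exactly $2q\Delta$ of them are live, and we know how many are neither live nor idle. The rest are leaves at $u$. All vertices not yet accounted for are isolated. ∎

The event of Lemma 3.2 has probability at least $\beta$, and $\gamma$ is clean with probability $1-o(1)$. So for some clean $\gamma$, the event has probability at least $\beta/2$ over the coins of $\mathcal B$.

There are polynomially many choices of $c$, $\gamma$ and the anchors. For each choice we carry out the construction of Lemma 4.1, skipping the choice if the construction is impossible, and run $\mathcal B$ on the result $O(1/\beta)$ times. We output the cheapest $b/2$-balanced cut found. With probability at least $2/3$, its cost is at most $16Cq^2p=O(C/b^2)\,N\Delta$. ∎

## 5 Algorithm

We now prove Theorem 1.5. The notation of Sections 3 and 4 is no longer used.

Let $d$ be the least power of two with
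$$d\ge\max\big\{|E_H|/n,\ n^{2/(t+2)}\log^{15}n\big\},$$
and put $k=dn$. Our goal is a cut of cost $O(k)$. The algorithm tries all powers of two up to $2n$ and keeps the best cut, so we may assume that it knows $d$. We may also assume that $d<n$, since otherwise every cut has cost at most $k$.

The algorithm maintains a set of *active* vertices and a set of *surviving* edges between them. Initially these are all vertices and edges of $F$. It uses the following SDP, which assigns a unit vector $\varphi_u$ to each active vertex. Write $\operatorname{dist}(u,v)=1-\langle\varphi_u,\varphi_v\rangle$.

> Minimize the sum of $\operatorname{dist}(u,v)$ over surviving edges $uv$, subject to the triangle inequalities for $\operatorname{dist}$, to $\langle\varphi_u,\varphi_v\rangle\ge0$ for all $u,v$, and to $\sum_v\langle\varphi_u,\varphi_v\rangle\le n/2$ for all $u$.

As is customary, we ignore the numerical error in solving the SDP. Any partition of the active vertices into parts of size at most $n/2$ gives a feasible solution, with one orthogonal vector per part. Its value is the number of surviving edges between the parts. In any feasible solution, a ball of radius $1/3$ has at most $3n/4$ vertices.

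We use the region growing method of Leighton and Rao [9] and Garg, Vazirani and Yannakakis [8], in the following form. Appendix B gives the proof.

**Lemma 5.1.** *Suppose we are given a solution of value at most $\sigma$ and a set of $r\ge1$ centers. In polynomial time, we can remove pieces of size at most $3n/4$ that cover all vertices within distance $1/6$ of a center, while cutting at most $12\sigma\log(2r)$ edges.*

The algorithm uses absolute constants $\Lambda\ge2$ and $\alpha$, which we fix in the analysis. It also uses the vertex weights
$$\nu(w)=\frac1n\sum_{v\in N_F(w)}\frac1{\deg_F(v)},$$
whose total is at most 1.

> **Main Algorithm**
>
> - If at least $n/4$ vertices have $\deg_F(v)\le\alpha d$, return $\lceil n/4\rceil$ of them as one side.
> - For $j=0,\dots,J-1$, where $J=\lceil\log_2\log n\rceil$, put $\eta=2^{-j}/\Lambda$ and do the following.
>   1. Solve the SDP, and let $\sigma_j$ be its value.
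>   2. Cut all surviving edges of length greater than $1/72$.
>   3. Call $u$ *heavy* if the ball of radius $1/12$ around it has $\nu$-weight at least $\eta^6$. Choose a maximal set of heavy vertices at pairwise distances greater than $1/6$. If it is nonempty, apply Lemma 5.1 with these centers.
> - Solve the SDP once more, and let $\sigma_J$ be its value. Apply Lemma 5.1 with all remaining active vertices as centers.
> - Combine the pieces into a $1/4$-balanced cut.

The last step is always possible. Either some piece has size between $n/4$ and $3n/4$, or we can add up smaller pieces until their total first reaches $n/4$.

### 5.1 Structural Property — Definition

For a vertex $v$, let $D_v$ be the least number of the form $2^id$, $i\ge0$, that is at least $\deg_{\pi H}(v)$. Then $\sum_vD_v\le dn+4|E_H|\le5k$. Define
$$\mu(w)=\frac2n\sum_{v\in N_G(w)}\frac1{\deg_G(v)+d}.$$
The total $\mu$-weight is at most 2.

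**Theorem 5.2 (Structural Theorem).** *Let $\pi$ be $t$-wise uniform. With probability $1-O(1/\log n)$, every positive semidefinite matrix $K\in[0,1]^{V\times V}$ satisfies*
$$\sum_{v}\ \sum_{u\in N_{\pi H}(v)}\ \sum_{w\in N_G(v)}\frac{K(w,u)}{\deg_G(v)+D_v}\ \le\ 2k\max_u\sum_w\mu(w)K(w,u)+\frac k{\log^4n}.\tag{3}$$

We prove this theorem in Section 6.

### 5.2 Analysis

Assume that (3) holds for all such $K$. If the algorithm stops at its first step, the cost is at most $\alpha k$. So assume that fewer than $n/4$ vertices have degree at most $\alpha d$.

**Lemma 5.3.** *For suitable $\Lambda$ and $\alpha$, we have $\sigma_j\le2^{-j}k$ for all $j\le J$, and the loop cuts $O(k)$ edges.*

*Proof.* The partition $(L,R)$ shows that $\sigma_0\le k$. Suppose that the bound holds up to index $j<J$.

The centers chosen in Step 3 have disjoint balls of radius $1/12$, so there are at most $\eta^{-6}$ of them. Hence the number of edges cut in rounds $0,\dots,j$ is at most
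$$\sum_{i\ge0}2^{-i}k\Big(72+12\log\big(2(2^i\Lambda)^6\big)\Big)\le c_1k\log\Lambda,\tag{4}$$
where $c_1$ is an absolute constant.

Consider the state at the end of round $j$, and let $\eta=2^{-j}/\Lambda$. Call an active vertex $v$ *damaged* if fewer than $\eta(\deg_G(v)+D_v)$ of its edges in $G$ survive. We split the active vertices into three parts: the damaged vertices, the undamaged vertices of $L$, and the undamaged vertices of $R$. We will show that this partition is a cheap feasible solution of the next SDP.

*Damaged vertices.* Let $\operatorname{lost}(v)$ be the number of cut edges of $G$ at $v$. Every edge at an active vertex either survives or has been cut. Since $\eta\le1/2$, a damaged vertex therefore satisfies $\deg_G(v)+D_v\le2(\operatorname{lost}(v)+D_v)$. By (4), there is an absolute constant $c_2$ with
$$\sum_{v\text{ damaged}}\big(\deg_G(v)+D_v\big)\le c_2k\log\Lambda.\tag{5}$$
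So at most $\eta c_2k\log\Lambda$ surviving edges of $G$ touch a damaged vertex.

Set $\alpha=4c_2\log\Lambda$. Since $\deg_F(v)\le\deg_G(v)+D_v$, inequality (5) shows that at most $n/4$ damaged vertices have degree above $\alpha d$. Thus there are at most $n/2$ damaged vertices, and the partition is feasible.

*Noise edges at undamaged vertices.* Let $m$ be the least integer with $(35/36)^m\le\eta$. Put $K(w,u)=\langle\varphi_w,\varphi_u\rangle^m$ if both vertices are still active, and $K(w,u)=0$ otherwise. This matrix has entries in $[0,1]$, and it is positive semidefinite by the Schur product theorem.

Let $v$ be undamaged, and let $vu$ be a surviving edge of $\pi H$. For every surviving edge $vw$ of $G$ we have $\operatorname{dist}(w,u)\le1/36$, and so $K(w,u)\ge(35/36)^m\ge\eta/2$. Hence the pair $(v,u)$ contributes at least $\eta^2/2$ to the left side of (3).

To bound the right side, fix an active $u$ and let $B$ be the ball of radius $1/12$ around it. Step 3 removed all heavy vertices, so $\nu(B)<\eta^6$. For $w\notin B$,
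$$K(w,u)\le(11/12)^m\le(35/36)^{3m}\le\eta^3.$$

Next we compare $\mu(B)$ with $\nu(B)$. At most $2\eta^3n$ vertices $v$ have $\deg_{\pi H}(v)>d/\eta^3$, and their terms contribute at most $4\eta^3$ to the total $\mu$-weight. Every other $v$ has $\deg_G(v)+d\ge\eta^3\deg_F(v)$. Therefore
$$\mu(B)\le4\eta^3+2\eta^{-3}\nu(B)\le6\eta^3,\qquad\text{and so}\qquad\sum_w\mu(w)K(w,u)\le8\eta^3.$$
Since $\eta\ge1/(\Lambda\log n)$, the right side of (3) is at most $17\eta^3k$ for large $n$. It follows that at most $34\eta k$ surviving edges of $\pi H$ touch an undamaged vertex.

*The cost of the partition.* An edge of $G$ between two parts touches a damaged vertex, because $G$ has no edges between $L$ and $R$. An edge of $\pi H$ between two parts touches an undamaged vertex. Thus
$$\sigma_{j+1}\le\frac{34+c_2\log\Lambda}{\Lambda}\cdot2^{-j}k\le2^{-j-1}k$$
for a large enough constant $\Lambda$. This completes the induction, and (4) bounds the number of cut edges. ∎

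By Lemma 5.3, $\sigma_J\le k/\log n$. So the last application of Lemma 5.1 also cuts $O(k)$ edges. This proves Theorem 1.5, given Theorem 5.2.

## 6 Structural Property — Proof

*Proof of Theorem 5.2.* We group the vertices $v$ in (3) by their side $s$ and by the value $D$ of $D_v$. There are $O(\log n)$ groups. Each group has the form $\pi(Y)$, where the set $Y$ depends only on $H$, $s$ and $D$.

Fix one group. For a vertex $v$ on side $s$, let $\xi_v$ be the indicator vector of $N_G(v)$ divided by $\deg_G(v)+D$. Let $\bar\xi$ be the average of $\xi_v$ over the side. Then $\bar\xi\le\mu$ in every coordinate. Let $\chi_x$ be the indicator vector of $N_H(x)$. The group contributes
$$\sum_{x\in Y}\sum_{w,y}\xi_{\pi(x)}(w)\,\chi_x(y)\,K(w,\pi(y))\tag{6}$$
to the left side of (3).

If we replace $\xi_{\pi(x)}$ by $\bar\xi$ in (6), the result is at most
$$\sum_{x\in Y}\deg_H(x)\cdot\max_u\sum_w\mu(w)K(w,u).$$
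Summed over all groups, this is at most the first term on the right side of (3). It remains to bound the error of the replacement.

**Reduction to an operator norm.** Define the diagonal matrices
$$A=\operatorname{diag}\big(1+n\mu(w)\big),\qquad B=\operatorname{diag}\big(d+\deg_H(y)\big).$$
Their traces are at most $3n$ and $3k$. Put
$$\hat\xi_v=A^{-1/2}(\xi_v-\bar\xi),\qquad\hat\chi_x=B^{-1/2}\chi_x,\qquad Z=\sum_{x\in Y}\hat\xi_{\pi(x)}\hat\chi_x^T.$$
Write $K(w,u)=\langle\psi_w,\psi_u\rangle$ with $\|\psi_w\|\le1$. The error equals
$$\sum_{w,y}Z_{wy}\Big\langle\sqrt{A_{ww}}\,\psi_w,\ \sqrt{B_{yy}}\,\psi_{\pi(y)}\Big\rangle\le\|Z\|\sqrt{\operatorname{tr}A\cdot\operatorname{tr}B}\le\frac{3k\,\|Z\|}{\sqrt d}.\tag{7}$$
This bound holds for all $K$ at once.

**Uniform permutations.** Suppose first that $\pi$ is uniform. We have $\|\xi_v\|^2=\deg_G(v)/(\deg_G(v)+D)^2\le1/(4D)$. Hence $\|\hat\xi_v\|^2\le1/D$. Also, $\|\hat\chi_x\|^2\le D/d$ for $x\in Y$.

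Every nonnegative vector $a$ satisfies $aa^T\preceq\|a\|_1\operatorname{diag}(a)$. For $v$ uniform on side $s$, this gives
$$\mathbb E_v\,\hat\xi_v\hat\xi_v^T\preceq A^{-1/2}\operatorname{diag}(\bar\xi)A^{-1/2}\preceq\frac In,\qquad\sum_{x\in Y}\hat\chi_x\hat\chi_x^T\preceq D\cdot I.$$
In addition,
$$\sum_{x\in Y}\|\hat\chi_x\|^2\le\sum_y\frac{\deg_H(y)}{d+\deg_H(y)}\le n.$$

For $x,v$ on side $s$, let $Z_{x,v}=\hat\xi_v\hat\chi_x^T$ if $x\in Y$, and $Z_{x,v}=0$ otherwise. These matrices sum to zero, since $\sum_v\hat\xi_v=0$. The estimates above verify the other three hypotheses of Theorem 2.2. Therefore
$$\Pr(\|Z\|\ge y)\le2ne^{-y/7}\qquad\text{for }y\ge12.\tag{8}$$

We also need the Frobenius norm. For $x\ne x'$ we have $\mathbb E\langle\hat\xi_{\pi(x)},\hat\xi_{\pi(x')}\rangle\le0$, again because $\sum_v\hat\xi_v=0$. On the other hand, $\langle\hat\chi_x,\hat\chi_{x'}\rangle\ge0$. So the cross terms are nonpositive, and $\mathbb E\|Z\|_F^2\le|Y|/d\le n/d$.

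Let $y_0=100\log n$. Since $y_0\ge14t$, we have $y^t\le y_0^t\,e^{(y-y_0)/14}$ for $y\ge y_0$. Integrating (8) gives
$$\mathbb E\big[\|Z\|^t\,\mathbf 1\{\|Z\|>y_0\}\big]\le4ne^{-y_0/7}\,y_0^t\le y_0^t/n.$$
The trace of $(Z^TZ)^{t/2}$ is at most $\|Z\|^{t-2}\|Z\|_F^2$, and also at most $n\|Z\|^t$. We use the first bound when $\|Z\|\le y_0$ and the second one otherwise:
$$\mathbb E\operatorname{tr}\big((Z^TZ)^{t/2}\big)\le y_0^{t-2}\,\frac nd+y_0^t\le2y_0^t\,\frac nd.\tag{9}$$

**Bounded independence.** Since $t$ is even, the trace in (9) expands into terms that each involve the images of at most $t$ vertices of side $s$. So (9) holds for every $t$-wise uniform $\pi$. By Markov's inequality,
$$\|Z\|\le y_0\log n\cdot(n/d)^{1/t}$$
except with probability $2/\log^2n$. With probability $1-O(1/\log n)$, this holds for all groups.

By the choice of $d$, we have $d^{1/2+1/t}\ge n^{1/t}\log^{7.5}n$. So the sum of the errors (7) over all groups is at most
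$$O(k\log^3n)\cdot\frac{n^{1/t}}{d^{1/2+1/t}}=O\Big(\frac k{\log^{4.5}n}\Big),$$
which is at most $k/\log^4n$ for large $n$. ∎

## Appendix A. Proof of Lemma 2.1

Consider a graph on $N_0$ vertices with symmetric weights $w(u,v)$ that sum to 1 over ordered pairs. Let $\mu(u)=\sum_vw(u,v)>0$. We apply Theorem 3.5 of [15] with two parts and a sufficiently small error parameter; see also Remark 3.4 there. It gives a constant $c_b>0$ such that, under the hypothesis, the following cases are NP-hard to distinguish for every small enough $\theta$:

- some $S$ with $\mu(S)=1/2$ has $w(S,\bar S)\le\theta$;
- every $S$ with $b/2\le\mu(S)\le1-b/2$ has $w(S,\bar S)\ge c_b\sqrt\theta$.

Let $Q=N_0^2$, and replace each vertex $u$ by $n_u=\lceil Q\mu(u)\rceil$ copies. Join any two distinct copies, of $u$ and of $v$, by $\lfloor Q^3w(u,v)/(n_un_v)\rfloor$ parallel edges. Add $N_0$ or $N_0+1$ isolated vertices so that the total number $N$ of vertices is even. Then $Q\le N\le(1+o(1))Q$, and all degrees are at most $\Delta=Q^2$.

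In the first case, the numbers of copies in $S$ and in $\bar S$ differ by at most $N_0$. The isolated vertices complete this cut to a bisection of cost at most $\theta Q^3\le\theta N\Delta$.

In the second case, consider a $b$-balanced cut. Let $f_u$ be the fraction of the copies of $u$ on its first side, and put $\Phi=\sum_{u,v}w(u,v)f_u(1-f_v)$. The cost of the cut is at least $Q^3\Phi-N^2$. The set $S=\{u:f_u\ge1/2\}$ satisfies
$$w(S,\bar S)\le4\Phi\qquad\text{and}\qquad\sum_u\mu(u)\,|f_u-\mathbf 1_S(u)|\le2\Phi.$$
The second inequality follows from $\min\{f_u,1-f_u\}\le f_u(1-f_v)+(1-f_u)f_v$.

The sum $\sum_u\mu(u)f_u$ lies between $b-o(1)$ and $1-b+o(1)$. So either $\Phi\ge b/8$, or $b/2\le\mu(S)\le1-b/2$ and $\Phi\ge c_b\sqrt\theta/4$. For small $\theta$, both alternatives give $\Phi\ge2K\theta$. The cost is then greater than $K\theta N\Delta$. ∎

## Appendix B. Proof of Lemma 5.1

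If $\sigma=0$, no edge leaves any ball, and we remove the balls of radius $1/6$ one by one. Otherwise, we process the centers in turn. For a center $z$, associate with each remaining edge $uv$ the interval between $\operatorname{dist}(z,u)$ and $\operatorname{dist}(z,v)$. Its length is at most $\operatorname{dist}(u,v)$. Let $\operatorname{vol}(x)$ be $\sigma/r$ plus the total length of the parts of these intervals that lie in $[0,x]$.

We have $\sigma/r\le\operatorname{vol}(x)\le2\sigma$. Except at finitely many points, $\operatorname{vol}'(x)$ is the number of remaining edges that leave the ball of radius $x$ around $z$. Integrating $\operatorname{vol}'/\operatorname{vol}$ over $[1/6,1/3]$ shows that, for some $x$ in this range, at most $6\log(2r)\operatorname{vol}(x)$ edges leave the ball. We find such a ball by checking the at most $n$ candidates, and remove its remaining vertices as one piece. The piece has at most $3n/4$ vertices.

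Every edge that contributed to $\operatorname{vol}(x)$ has an endpoint in the piece, so it never contributes again. Hence the chosen volumes sum to at most $2\sigma$, and at most $12\sigma\log(2r)$ edges are cut. ∎
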